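\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{restated}{Theorem \ref{mainthm}}

\title{Circulant TSP: A Short Proof of the Superpolynomial Vertex Bound for Powers of 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{edge-length polytope} $EL(n)$ records how many edges of each length a tour on $n$ circularly arranged cities can use. Gutekunst proved that if $n=2^k$ and $k\geq 4$, then $EL(n)$ has at least $2^{k-2}\prod_{i=1}^{k-3}(2^i+1)$ vertices. We give a short, self-contained proof of this theorem. It rests on one observation: for even $n\geq 4$, each odd length gives a face of $EL(n)$ that is a copy of the corresponding polytope for Hamiltonian paths on $n/2$ cities. The path polytope has such faces too, so the bound follows by induction.
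\end{abstract}

\section{Introduction}

In the \emph{circulant Traveling Salesman Problem} (circulant TSP), $n$ cities are spaced evenly around a circle, and the cost of an edge depends only on its \emph{length}, the number of steps around the circle between its ends. Its complexity has long been listed as open (see, e.g., Burkard, De\u{\i}neko, Van Dal, Van der Veen, and Woeginger \cite{Burk98}). Efficient algorithms are known when $n$ is prime (Garfinkel \cite{Gar77}) or the square of a prime (Beal, Bouabida, Gutekunst, and Rustad \cite{Bea24}).

The cost of a tour is determined by how many edges of each length it has. Circulant TSP is therefore a linear program over the convex hull of these counts, the \emph{edge-length polytope} $EL(n)$ of Gutekunst and Williamson \cite{GW23}. Gutekunst \cite{Gut25} showed that $EL(n)$ has polynomially many vertices when $n$ is a prime or the square of a prime. The main theorem of \cite{Gut25} is that it has superpolynomially many when $n$ is a power of 2.

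The proof in \cite{Gut25} starts from the greedy algorithm of Bach, Luby, and Goldwasser for minimum-cost Hamiltonian paths (cited in Gilmore, Lawler, and Shmoys \cite{Gil85}). It analyzes sequences of greatest common divisors to determine which lengths a greedy path uses, and counts these paths through a bijection with ``encoding sequences.'' It then closes some of them into tours, bounds how often two of the tours give the same point, and shows that each point is uniquely optimal for suitable costs.

In this paper, we replace that argument by a recursion between polytopes. For even $n$, a tour that moves between the even and odd cities only twice consists of two paths on $n/2$ cities and two connecting edges. We show that fixing the length of the connecting edges cuts out a face of $EL(n)$ that is a copy of the whole polytope for paths on $n/2$ cities. Vertices of a face are vertices of the polytope, and different connecting lengths give disjoint faces. As a result, we need no cost functions, greedy algorithm, encoding, or count of collisions.

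Two ideas come from earlier work. The use of Hamiltonian paths as an intermediate step is from \cite{Gut25}. So is the way we build a tour, by joining a path to a translate of itself; this is the two-copy case of the Bach--Luby--Goldwasser construction as presented in \cite[Section 5]{Gut25}, and it is also the familiar reflection step for Gray codes. Our contribution is to see that this one step accounts for an entire face, and to count vertices by induction on that face. We use no result of \cite{Gil85} or \cite{Gut25}.

\subsection{Outline}

Section \ref{sec:bg} fixes notation, and Section \ref{sec:el} defines the two polytopes and states the theorem. The proof occupies Section \ref{sec:faces}, which identifies the faces, and Section \ref{sec:lb}, which counts their vertices.

\section{Background and Notation}\label{sec:bg}

We label the cities by $\Z_n$ and reserve the word \emph{vertex} for polytopes. The \emph{length} of an edge $\{u,w\}$ is the unique $j\in\{1,\dots,\lfloor n/2\rfloor\}$ with $u-w\equiv\pm j \pmod n$. The \emph{edge-length vector} of a path or cycle $H$ is $t(H)=(t_1,\dots,t_{\lfloor n/2\rfloor})$, where $t_j$ counts the edges of $H$ of length $j$.

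We need only the basic properties of faces (see, e.g., Ziegler \cite[Chapter 2]{Zie95}). Let $Q=\conv(X)$ with $X$ finite. Given some linear inequalities that are valid for $Q$, the set $F$ of points of $Q$ at which they are all tight is a face. It satisfies $F=\conv(X\cap F)$, and each vertex of $F$ is a vertex of $Q$. We write $v(Q)$ for the number of vertices of $Q$; affine bijections preserve this number.

\section{The Edge-Length Polytopes $EL(n)$ and $EP(n)$}\label{sec:el}

\begin{defn}
For $n\geq 3$ and $n\geq 2$ respectively, let
\begin{align*}
EL(n)&=\conv\{t(H): H \text{ is a Hamiltonian cycle on } \Z_n\},\\
EP(n)&=\conv\{t(H): H \text{ is a Hamiltonian path on } \Z_n\}.
\end{align*}
\end{defn}

Since linear maps commute with convex hulls, $EL(n)$ is exactly the projection of the symmetric TSP polytope studied in \cite{Gut25,GW23}. For instance, $EP(2)$ is a single point, and $EP(4)$ is the segment from $(3,0)$ to $(1,2)$.

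In Section \ref{sec:lb} we prove the following.

\begin{thm}\label{mainthm}
Let $n=2^k$ for an integer $k\geq 4$. Then
$$v(EL(n))\;\geq\; 3\cdot 2^{\frac{(k-1)(k-2)}{2}}\;>\;2^{k-2}\prod_{i=1}^{k-3}(2^i+1)\;>\;2^{\frac{k^2-3k-4}{2}}.$$
\end{thm}

The last two bounds are those of \cite[Theorem 3.3]{Gut25}. The first equals $6\,n^{(\log_2 n-3)/2}$. Its slightly better constant is incidental, as \cite{Gut25} gives away constant factors on purpose.

\section{Hamiltonian Paths Form a Face}\label{sec:faces}

We treat paths and cycles together. Below, $r$ is the number of edges one deletes to break a path ($r=1$) or a cycle ($r=2$) into two paths.

\begin{prop}\label{prop:face}
Let $n=2m\geq 4$, and let $(Q,r)$ be either $(EP(n),1)$ or $(EL(n),2)$. For each odd length $a$, the set
$$F_a=\{t\in Q:\ t_a=r \text{ and } t_j=0 \text{ for all odd } j\neq a\}$$
is a face of $Q$, and $\pi(t)=(t_2,t_4,\dots,t_{2\lfloor m/2\rfloor})$ maps $F_a$ bijectively onto $2\cdot EP(m)$.
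\end{prop}

For instance, $(1,2)\in EP(4)$ comes from the path $0,2,1,3$. With $n=8$ and $a=1$, the proof below turns this path into the tour $0,4,2,6,7,3,5,1$, whose edge-length vector is $(2,2,0,4)$.

\begin{proof}
The edges of odd length are those joining an even city to an odd city. A Hamiltonian path has at least one such edge and a Hamiltonian cycle at least two, so $\sum_{j\text{ odd}}t_j\geq r$ is valid for $Q$. The set $F_a$ is where this inequality and the inequalities $t_j\geq 0$ for odd $j\neq a$ are tight, so it is a face. The odd coordinates are constant on $F_a$, so $\pi$ is injective there.

It remains to show that $\pi(F_a)=2\cdot EP(m)$. By convexity, it suffices to check each inclusion on edge-length vectors. Note that for any $b$, the map $u\mapsto 2u+b$ identifies $\Z_m$ with one parity class of $\Z_n$ and doubles every length.

First, let $H$ be a Hamiltonian path (if $r=1$) or cycle (if $r=2$) with $t(H)\in F_a$. Deleting its $r$ edges of odd length leaves two paths, neither of which changes parity. One therefore spans the even cities and the other spans the odd cities. They correspond to Hamiltonian paths $P$ and $P'$ on $\Z_m$, and
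$$\pi(t(H))=t(P)+t(P')=2\cdot\frac{t(P)+t(P')}{2}\in 2\cdot EP(m).$$

Conversely, let $P=(u_1,\dots,u_m)$ be a Hamiltonian path on $\Z_m$. Then
$$2u_1,\ \dots,\ 2u_m,\ \ 2u_m+a,\ \dots,\ 2u_1+a$$
is a Hamiltonian path on $\Z_n$ whose only edge of odd length has length $a$. Its ends differ by $a$, so if $r=2$ we close it with a second edge of length $a$. In either case, the resulting $H$ has $t(H)\in F_a$ and $\pi(t(H))=2\,t(P)$.
\end{proof}

\section{Counting Vertices for Powers of 2}\label{sec:lb}

Proposition \ref{prop:face} gives a recurrence for the number of vertices.

\begin{prop}\label{prop:rec}
Let $n\geq 4$ be a power of 2, and let $Q$ be $EP(n)$ or $EL(n)$. Then
$$v(Q)\geq \frac n4\,\bigl(v(EP(n/2))+1\bigr).$$
\end{prop}

\begin{proof}
Fix one of the $n/4$ odd lengths $a$. The face $F_a$ supplies $v(EP(n/2))$ vertices of $Q$. One more comes from the Hamiltonian path or cycle $0,a,2a,\dots,(n-1)a$, all of whose edges have length $a$. Its vector is a vertex, being the only point of the face where $t_j=0$ for all $j\neq a$. It is not in $F_a$, as it has $t_a\geq n-1>2$.

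In all of these vertices, $t_a$ is the only nonzero odd coordinate. Different choices of $a$ thus give different vertices.
\end{proof}

For instance, when $n=8$, the lengths $a=1$ and $a=3$ give
$$(2,6,0,0),\ (2,2,0,4),\ (8,0,0,0)\qquad\text{and}\qquad(0,6,2,0),\ (0,2,2,4),\ (0,0,8,0).$$
These are six of the ten vertices of $EL(8)$ found by computer in \cite[Appendix A]{Gut25}.

We restate the theorem and finish its proof.

\begin{restated}
Let $n=2^k$ for an integer $k\geq 4$. Then
$$v(EL(n))\;\geq\; 3\cdot 2^{\frac{(k-1)(k-2)}{2}}\;>\;2^{k-2}\prod_{i=1}^{k-3}(2^i+1)\;>\;2^{\frac{k^2-3k-4}{2}}.$$
\end{restated}

\begin{proof}
Starting from $v(EP(2))=1$, Proposition \ref{prop:rec} gives $v(EP(4))\geq 2$ and then $v(EP(8))\geq 6$. We continue to apply it, now dropping the $+1$, to $EP(16),\dots,EP(n/2)$ (if $k>4$) and finally to $EL(n)$. This yields
$$v(EL(n))\geq 6\cdot 2^2\cdot 2^3\cdots 2^{k-2}=3N,\qquad\text{where } N=\prod_{i=1}^{k-2}2^i=2^{\frac{k^2-3k+2}{2}}.$$
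The other two inequalities hold because
$$2^{k-2}\prod_{i=1}^{k-3}(2^i+1)=N\prod_{i=1}^{k-3}(1+2^{-i})
\qquad\text{and}\qquad
1<\prod_{i=1}^{k-3}(1+2^{-i})<e^{\frac12+\frac14+\cdots}=e<3. \qedhere$$
\end{proof}

\section{Conclusions}

Theorem \ref{mainthm} comes from halving $n$ repeatedly and choosing an odd length at each step. Since Proposition \ref{prop:face} requires only that $n\geq4$ be even, the argument also applies to $n=2^ku$ for integers $k\geq 1$ and $u\geq 2$. On $2^iu$ cities (for $1\leq i\leq k$) there are at least $2^iu/4$ odd lengths, and their faces are disjoint. Starting from $v(EP(u))\geq1$, we get
$$v(EL(n))\geq\prod_{i=1}^{k}\frac{2^iu}{4}=u^k\,2^{\frac{k(k-3)}{2}}\geq n^{\frac{k-3}{2}}.$$
The number of vertices is thus superpolynomial along any sequence of $n$ in which the exponent of 2 tends to infinity. Our argument does not cover odd $n$, and a natural next question is whether $EL(3^k)$ has a similar family of faces.

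\end{document}
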